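# Using a Degree Sum in Place of Minimality for the Partial Cover Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial set cover problem, a hypergraph has nonnegative vertex weights and nonnegative edge lengths, and one seeks a lightest set of vertices meeting edges of at least a prescribed total length. Bar-Yehuda proved that if every edge has at most $\Delta$ vertices, where $\Delta\ge 2$, then a $\Delta$-approximation can be found in time $O(|V|^2+|H|)$. Here $|H|$ is the sum of the edge cardinalities. This note gives a simpler proof of that theorem, with the same ratio, running time and generality.

The proof keeps his homogeneous weights and local-ratio step, but does without minimal covers. The only pruning rule is that a chosen vertex which is a cover by itself replaces the whole solution. The upper bound then comes from one observation: deleting edges of total length $x$ lowers a sum of degrees by at most $\Delta x$. His theorem on minimal covers follows as a corollary.

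**Keywords:** Approximation Algorithm, Local Ratio, Partial Covering, Set Cover, Vertex Cover.

## 1 Introduction

### 1.1 Definitions and Statement

An instance consists of a hypergraph $H=(V,E)$ with nonempty edges, weights $\omega:V\to\mathbb R_{\ge0}$, lengths $\ell:E\to\mathbb R_{\ge0}$, and a real threshold $L$. Numerical functions on vertices or edges are extended to sets by summation. We write:

- $E(X)$ for the set of edges meeting $X\subseteq V$, and $E(u)$ for $E(\{u\})$;
- $\deg(u)=\ell(E(u))$ for the *degree* of $u$, so that $\deg(X)=\sum_{e\in E}|e\cap X|\,\ell(e)$;
- $|H|=\sum_{e\in E}|e|$;
- $\Delta$ for a fixed upper bound on the edge cardinalities, with $\Delta\ge2$.

A set $X\subseteq V$ is a *cover* if $\ell(E(X))\ge L$. Covers exist exactly when $\ell(E)\ge L$. This can be tested in linear time, and we assume it throughout. Arithmetic operations and comparisons have unit cost.

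**Theorem (Bar-Yehuda [1]).** *If all edges have at most $\Delta$ vertices and $\Delta\ge2$, then a cover of weight at most $\Delta$ times the minimum can be found deterministically in time $O(|V|^2+|H|)$.*

### 1.2 Earlier Proofs by Minimal Covers

The proof in [1] uses the local-ratio technique of Bar-Yehuda and Even [3]. It repeatedly subtracts a multiple of $\min\{L,\deg(\cdot)\}$ from the weights, and it makes the solution inclusion-minimal on the way back from the recursion. Its main work is a lemma bounding the subtracted weight of a minimal cover. That lemma separates the edges covered once from those covered several times, and compares the excess coverage with the length covered by each vertex alone. The survey [2] also argues through minimal covers, as does Fujito's primal-dual treatment of submodular set cover [7].

### 1.3 Earlier Proofs by Guessing

For unit lengths, Gandhi, Khuller and Srinivasan [8] obtain the ratio $\Delta$ by running a primal-dual algorithm once for each guess of the heaviest vertex of an optimum. For graphs with unit lengths, Mestre [9] makes the guesses within a single run and reports the faster time $O(|V|\log|V|+|E|)$, which is not claimed here. He records a candidate solution whenever one more vertex would complete a cover, and then forbids that vertex. The analysis selects a candidate by reference to an optimum and bounds it using dual variables. More recently, Dabas, Khuller and Rivkin [6] treated graphs with edge lengths by guessing and rounding linear programs.

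Special treatment of a vertex that can finish the job alone is thus an existing idea. It also occurs in the local-ratio algorithms of Bar-Yehuda, Flysher, Mestre and Rawitz [4] for capacitated partial cover, which are analysed by charging schemes. Together with [1], the papers [4, 9] are the closest predecessors of this note. (The accounts of the methods of [2, 4, 5, 7, 8, 9] are partly from memory. No result of any cited paper is used in the proofs.)

### 1.4 A Guide: The Min Knapsack Problem

When all edges are singletons, the problem is minimum knapsack. There, Carnes and Shmoys [5] obtain the ratio 2 with no pruning: the contributions of all items but the last telescope, and the last item is paid for separately. Peis, Verschae and Wierz [10] use this pattern for more general covering systems. For partial cover, the same accounting gives the ratio $\Delta+1$.

The proof below removes the extra 1 by paying for the last *two* vertices together. If neither is a cover by itself, their degrees sum to less than $2L\le\Delta L$. From then on, each step back through the recursion raises the threshold by some amount $x$ and the degree sum by at most $\Delta x$.

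This invariant (Lemma 2) is the contribution of the note. It replaces the lemma on minimal covers, and a comparison of stored degrees replaces the coverage tests of the minimality loop. No guesses, candidate solutions or linear programs are needed in exchange.

### 1.5 Overview

Section 2 recalls the homogeneous weight function and proves its easy lower bound. Section 3 gives the algorithm, then the invariant, the ratio and the running time. It ends with two corollaries.

## 2 The Homogeneous Weights

For $L>0$, the homogeneous weight function of [1] is

$$\delta(u)=\min\{L,\deg(u)\}.$$

The following bound is also from [1].

**Lemma 1** *If $L>0$, then every cover $X$ satisfies $\delta(X)\ge L$.*

**Proof.** Either some $u\in X$ has $\delta(u)=L$, or $\delta(X)=\deg(X)\ge\ell(E(X))\ge L$. □

## 3 The Algorithm and Its Ratio

The algorithm is shown in Figure 1. The vertex set, the lengths and $\Delta$ stay fixed during the recursion. Within a call, $\deg$ and $\delta$ always refer to that call's own $E$ and $L$.

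```
Algorithm PartialCover(E, ω, L)
1  If L ≤ 0, return ∅
2  Among the vertices with δ(v) > 0, choose v minimizing ε = ω(v)/δ(v)
3  C′ = PartialCover(E \ E(v), ω − ε·δ, L − deg(v))
4  If some z ∈ C′ ∪ {v} has deg(z) ≥ L, return {z}
5  Return C′ ∪ {v}
```

Figure 1: Algorithm **PartialCover**

Primes denote the instance passed down in line 3, so that

$$E'=E\setminus E(v),\qquad \omega'=\omega-\epsilon\delta,\qquad L'=L-\deg(v),$$

and $\deg'$ is the degree in $E'$.

In line 2 we have $\ell(E)\ge L>0$, so a vertex with $\delta(v)>0$ exists. The choice of $v$ gives $\epsilon\ge0$, $\omega'\ge0$ and $\omega'(v)=0$. Also $\ell(E')=\ell(E)-\deg(v)\ge L'$, so the new instance satisfies our assumptions. Since $\deg'(v)=0$, no vertex is chosen twice, and there are at most $|V|+1$ calls. Both inductions below are on the number of calls.

**Lemma 2** *If the returned set $C$ has at least two vertices, then $\deg(C)\le\Delta L$.*

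**Proof.** Such a set is returned in line 5. Hence $C=C'\cup\{v\}$, and each of its vertices has degree less than $L$. If $|C|=2$, then $\deg(C)<2L\le\Delta L$. Otherwise $|C'|\ge2$, and

$$
\begin{array}{rcll}
\deg(C)&=&\deg'(C)+\sum_{e\in E(v)}|e\cap C|\,\ell(e)&[E'=E\setminus E(v)]\\[2pt]
&\le&\deg'(C')+\Delta\deg(v)&[\deg'(v)=0\text{ and }|e|\le\Delta]\\[2pt]
&\le&\Delta L'+\Delta\deg(v)\;=\;\Delta L&[\text{induction}].
\end{array}
$$

□

**Theorem 3.1** *Let all edges have at most $\Delta$ vertices, where $\Delta\ge2$. Then **PartialCover** returns a cover $C$, and $\omega(C)\le\Delta\,\omega(X)$ for every cover $X$.*

**Proof.** *Base:* If $L\le0$, the empty set is a cover of weight zero.

*Step:* Let $L>0$. A set returned in line 4 is a cover by the test made there. A set returned in line 5 covers $E(v)$ and, by induction, length at least $L-\deg(v)$ in $E'$. So it too is a cover.

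In both cases

$$\delta(C)\le\Delta L. \tag{1}$$

For $|C|=1$ this follows from $\delta\le L$, and for $|C|\ge2$ from $\delta\le\deg$ and Lemma 2.

Deleting $E(v)$ lowers the length covered by $X$ by at most $\deg(v)$, so $X$ is also a cover of the primed instance. Therefore

$$
\begin{array}{rcll}
\omega(C)&=&\omega'(C)+\epsilon\,\delta(C)&\\[2pt]
&\le&\omega'(C')+\epsilon\,\Delta L&[C\subseteq C'\cup\{v\},\ \omega'\ge0,\ \omega'(v)=0,\text{ and (1)}]\\[2pt]
&\le&\Delta\,\omega'(X)+\epsilon\,\Delta\,\delta(X)&[\text{induction and Lemma 1}]\\[2pt]
&=&\Delta\,\omega(X).&
\end{array}
$$

□

**Lemma 3** ***PartialCover** can be run in time $O(|V|^2+|H|)$.*

**Proof.** Build the incidence lists and initial degrees in time $O(|V|+|H|)$. Each call keeps its own arrays of degrees and weights. To obtain $\deg'$, copy $\deg$ and scan the incidence list of $v$. For each edge $e$ on the list that is not yet marked as deleted, mark it and subtract $\ell(e)$ from the entries of its vertices. Each list is scanned at most once and each edge is deleted at most once, so the scans and subtractions cost $O(|H|)$ in total.

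All other work, including the copying, takes $O(|V|)$ time in each of the at most $|V|+1$ calls. In particular, line 4 only reads the stored degrees. □

Theorem 3.1 and Lemma 3 prove the theorem stated in Section 1.1. A simple graph has $|H|=2|E|\le|V|^2$, which gives the first corollary.

**Corollary 1** *On simple graphs with nonnegative vertex weights and edge lengths, partial vertex cover can be approximated within a factor of 2 in time $O(|V|^2)$.*

The structural theorem of [1] was not needed above, and it now follows at once.

**Corollary 2** *Let $L>0$, and let all edges have at most $\Delta$ vertices, where $\Delta\ge2$. If $M$ is an inclusion-minimal cover and $X$ is any cover, then $\delta(M)\le\Delta L\le\Delta\,\delta(X)$.*

**Proof.** Run the algorithm with weight 0 on $M$ and weight 1 elsewhere. By Theorem 3.1 it returns a cover of weight 0. This cover is contained in $M$, so it equals $M$. Now apply (1) and Lemma 1. □

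This also justifies the original algorithm of [1]. Its weight-subtraction step returns a minimal subcover of the recursive solution, so the final calculation of Theorem 3.1 applies, with Corollary 2 supplying (1). Its other steps discard vertices of degree zero or take vertices of weight zero, which costs nothing and does not raise the optimum.
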